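# The least number of *US*-eigenpairs of a generic complex symmetric tensor

Claude

*Autonomous unpublished manuscript*

**Summary**

Call a complex symmetric tensor of order $m\ge3$ and dimension $n\ge2$ *regular* if all its unitary symmetric (*US*) eigenpairs are Newton-stable. Almost every tensor is regular, but the number of *US*-eigenpairs varies among regular tensors. We determine its minimum for all $m$ and $n$. A regular tensor has at least
$$(m-1)^n-(-1)^n+2m\lfloor n/2\rfloor$$
*US*-eigenpairs with positive eigenvalue, and equality holds on an open set that contains tensors with positive entries. We also show that, after the phase symmetry is removed, the attainable numbers form an arithmetic progression of step two. For regular tensors of order three, this gives all attainable numbers in every dimension.

**KEYWORDS**

*US*-eigenpairs, symmetric tensors, Newton-stability, geometric measure of entanglement, perfect Morse functions

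## 1 | INTRODUCTION

The *US*-eigenpairs of a complex symmetric tensor were introduced by Ni, Qi and Bai [1]. They describe the critical points of the best complex rank-one approximation problem, and the largest *US*-eigenvalue determines the geometric measure of entanglement of a symmetric pure state [2]. Building on the Newton correction method of Jaffe, Weiss and Nadler [3], Zhao, Zheng, Liang and Xu [4] gave an iteration that converges locally and cubically to every Newton-stable *US*-eigenpair. With random restarts, it found fifteen eigenpairs of a $2\times2\times2$ tensor for which a power method found six. This raises a basic question: how many eigenpairs must such a computation find?

For ordinary complex eigenvectors, Cartwright and Sturmfels [5] showed that a generic tensor has exactly $((m-1)^n-1)/(m-2)$ of them up to scaling. Kozhasov [6] proved that for a real symmetric tensor they can all be real. The *US*-eigenvalue equation involves complex conjugation, so its number of solutions need not be generically constant. Ni et al. [1] gave upper bounds. Douglas, Shiffman and Zelditch [7] studied the Gaussian average, in the language of critical points of holomorphic sections. The closest result to ours is due to Friedland and Wang [8]. They showed that a nonsingular tensor has between $(m-1)^n-1$ and $(m-1)^{2n}-1$ *US*-eigenpairs with positive eigenvalue, counted with multiplicity.

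In this paper we find the exact minimum over regular tensors. The eigenpairs with positive eigenvalue come in groups of $m$ that span the same complex line, and we prove that the least number of these lines is
$$\nu(m,n)=\frac{(m-1)^n-(-1)^n}{m}+2\left\lfloor \frac n2\right\rfloor. \tag{1}$$
For $n\ge3$ this is strictly smaller than the Cartwright–Sturmfels number.

The lower bound comes from Morse theory for the norm of a holomorphic section, an idea that goes back to Bott [9]. The main task is to attain it. The usual cancellation of critical points uses arbitrary smooth deformations, whereas here only the entries of the tensor may change. We start instead from the singular form $\sum_j c_jz_{j-1}z_j^{m-1}$. Hypersurfaces of this type were used by Libgober [10] and by Barthel and Dimca [11] to concentrate middle homology in singular points. We show that, for suitable $c_j$, the eigenvectors of this form make up $\lfloor n/2\rfloor$ circles and one singular point in projective space. A perturbation then breaks every circle into two points, and splits the singular point into points of maximal index only.

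Section 2 fixes the notation and recalls the results that we use. Section 3 proves the formula for the minimum. Section 4 treats intermediate numbers, distinct eigenvalues and examples, and Section 5 concludes. One auxiliary lemma is proved in the Appendix.

## 2 | PRELIMINARIES

### 2.1 | Definitions and operations

Throughout, $m\ge3$, $n\ge2$, and
$$d=m-1,\qquad k=n-1,\qquad \kappa=\frac{d^n-(-1)^n}{m}.$$
Let $\mathbb{CS}^{[m,n]}$ be the space of complex symmetric tensors of order $m$ and dimension $n$. We identify $\mathcal A\in\mathbb{CS}^{[m,n]}$ with the form $f(z)=\mathcal Az^m$ in $z=(z_0,\dots,z_k)$, so that $\nabla f(z)=m\mathcal Az^{m-1}$. The line through $z\neq 0$ is written $[z]\in\mathbb{CP}^k$. The tensor is *nonsingular* if $\nabla f(z)\ne0$ for all $z\ne0$.

**Definition 1.** A pair $(\mu,x)\in\mathbb R\times\mathbb C^n$ is a *US-eigenpair* of $\mathcal A$ if $z=\bar x$ satisfies
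$$\mathcal Az^{m-1}=\mu\bar z,\qquad \|z\|=1. \tag{2}$$
We then call $[z]$ an *eigenline*. The number of eigenlines is denoted by $N(\mathcal A)$.

Equation (2) gives $\mu=f(z)$. Multiplying $z$ by $e^{\mathrm i\theta}$ multiplies the scalar in (2) by $e^{\mathrm im\theta}$. Hence $[z]$ is an eigenline exactly when $\nabla f(z)\in\mathbb C\bar z$, which is a closed condition on $(\mathcal A,[z])$. The eigenlines on the hypersurface $f=0$ are its singular points. Every other eigenline carries exactly $m$ eigenpairs with $\mu>0$.

On $U=\{[z]:f(z)\ne0\}$, define
$$\varphi([z])=m\log\|z\|-\log|f(z)|.$$
This function is proper and bounded below, and its critical points are the eigenlines in $U$. If (2) holds with $\mu>0$ and $\bar z^Tv=0$, then
$$\varphi([z+v])=-\log\mu+\frac m2\Big(\|v\|^2-\frac d\mu\operatorname{Re}\big(\mathcal Az^{m-2}v^2\big)\Big)+O(\|v\|^3).$$
Let $\sigma_1,\dots,\sigma_k$ be the singular values of the bilinear form $d\,\mathcal Az^{m-2}$ on $\{v:\bar z^Tv=0\}$. By the Takagi factorization, the Hessian of $\varphi$ has eigenvalues $m(1\pm\sigma_j/\mu)$. The *index* of the eigenline is the number of negative ones, which is $\#\{j:\sigma_j>\mu\}\le k$.

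**Definition 2.** A tensor is *regular* if it is nonsingular and all critical points of $\varphi$ are nondegenerate. In this case $N_j$ denotes the number of eigenlines of index $j$.

This is exactly the convergence hypothesis of [4], imposed at every eigenpair. Indeed, following Zhang and Qi [12], that method computes the $\mathcal Z$-eigenpairs of the real tensor of the form $\operatorname{Re}f$ on $\mathbb R^{2n}$. Its projected Hessian has eigenvalues $-m\mu$ and $-\mu\pm\sigma_j$, and Newton-stability means that none of them vanishes. By compactness and the implicit function theorem, the regular tensors form an open set on which every $N_j$ is locally constant.

We also use the unnormalized system
$$\bar z=\nabla f(z), \tag{3}$$
which describes the critical points of $\Phi(z)=\frac12\|z\|^2-\operatorname{Re}f(z)$. Its nonzero solutions satisfy $mf(z)=\|z\|^2$, so they lie over $U$. The restriction of $\Phi$ to a line $[z]\in U$ has exactly $m$ nonzero critical points. They are nondegenerate, and their common value is a fixed positive multiple of $\exp(2\varphi([z])/(m-2))$. Eliminating the variable along the line shows that each eigenline in $U$ contains $m$ nonzero solutions of (3). At these solutions, the Hessian of $\Phi$ has the same nullity as that of $\varphi$.

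### 2.2 | Known results

**(F1)** If $\mathcal A$ is nonsingular, then $M=\{z:f(z)=1\}$ has the homotopy type of a wedge of $d^n$ spheres of dimension $k$ (Milnor [13]).

**(F2)** If $\mathcal A$ is regular, then $N_j\ge\dim H_j(U;\mathbb K)$ for every field $\mathbb K$, and $\sum_j(-1)^jN_j=\chi(U)$. These are the Morse relations [14].

**(F3)** If $\mathcal A$ is nonsingular, then $N(\mathcal A)\le(d^{2n}-1)/m$ (Friedland and Wang [8]). Indeed, the solutions of (3) are fixed points of the second iterate of $z\mapsto\overline{\nabla f(z)}$. That iterate is a homogeneous polynomial map of degree $d^2$ which vanishes only at $0$, so Bézout's theorem applies.

**(F4)** Let $\Gamma$ be a circle of critical points of a smooth function $\varphi$, along which the Hessian has nullity one. Let $\varphi_\varepsilon=\varphi+\varepsilon\psi+O(\varepsilon^2)$ near $\Gamma$, together with all derivatives. Suppose that $\psi|_\Gamma$ has exactly two critical points, both nondegenerate. Then, for small $\varepsilon>0$, the function $\varphi_\varepsilon$ has exactly two critical points in a fixed neighborhood of $\Gamma$. They are nondegenerate and their indices differ by one.

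The standard fact (F4) follows by solving the equations normal to $\Gamma$ with the implicit function theorem. This leaves the function $\mathrm{const}+\varepsilon\psi|_\Gamma+O(\varepsilon^2)$ on $\Gamma$.

## 3 | THE LEAST NUMBER OF *US*-EIGENPAIRS

We first prove the lower bound, together with an identity that will also be used in the construction.

**Theorem 1.** *Let $\mathcal A\in\mathbb{CS}^{[m,n]}$ be regular. Then*
$$\sum_{j=0}^k(-1)^{k-j}N_j=\kappa \tag{4}$$
*and*
$$N_j\ge1\quad(0\le j<k),\qquad N_k\ge\begin{cases}\kappa,& n\text{ odd},\\ \kappa+1,& n\text{ even}.\end{cases} \tag{5}$$
*In particular, $N(\mathcal A)\ge\nu(m,n)$.*

*Proof.* The group $\mathbb Z_m$ of $m$th roots of unity acts freely on $M$, with quotient $U$. By (F1),
$$\chi(U)=\frac{1+(-1)^kd^n}{m}=(-1)^k\kappa,$$
so (4) follows from (F2).

Let $p$ be a prime dividing $m$, and put $b_j=\dim H_j(U;\mathbb F_p)$. Since $M$ is $(k-1)$-connected, $U$ has the homology of the group $\mathbb Z_m$ in degrees less than $k$. This homology is $\mathbb F_p$ in every degree [15], so $b_j=1$ for $j<k$. No index exceeds $k$, so $b_j=0$ for $j>k$. The value of $\chi(U)$ then gives
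$$b_k=\kappa-\sum_{j<k}(-1)^{k-j},$$
which is $\kappa$ for odd $n$ and $\kappa+1$ for even $n$. Now (5) follows from (F2), and the sum of these bounds is $\nu(m,n)$. ∎

To attain the bound, we first determine all eigenlines of a singular tensor. Write $e_0=[1:0:\dots:0]$.

**Lemma 1.** *There exist $c_1,\dots,c_k>0$ such that the eigenlines of*
$$f(z)=\sum_{j=1}^kc_jz_{j-1}z_j^{d} \tag{6}$$
*consist of $e_0$, which is the only singular point, and one circle $\Gamma_r\subset U$ for each odd $r\le k$. Moreover:*

*(i) on $\Gamma_r$ we have $z_j\ne0$ exactly when $j\le r$;*

*(ii) $z_r^m/f$ maps $\Gamma_r$ diffeomorphically onto a circle centered at $0$;*

*(iii) the Hessian of $\varphi$ has nullity one along $\Gamma_r$.*

*Proof.* With $c_0=c_{k+1}=0$, system (3) reads
$$\bar z_j=d\,c_jz_{j-1}z_j^{d-1}+c_{j+1}z_{j+1}^d,\qquad 0\le j\le k. \tag{7}$$
If all right-hand sides vanish, then $z_1,\dots,z_k$ vanish in turn, because $d\ge2$. Thus $e_0$ is the only singular point.

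In a solution of (7), $z_j=0$ implies $z_{j+1}=0$, and $z_1=0$ implies $z_0=0$. A nonzero solution therefore has support $\{0,\dots,r\}$ for some $r\ge1$. The solutions with this support depend only on $c_1,\dots,c_r$. We may thus choose the coefficients successively: fix $c_1,\dots,c_{r-1}$, and take $c_r$ small.

*Reduction to one unknown.* For a solution with support $\{0,\dots,r\}$, put
$$p_j=|z_j|^2,\qquad u_j=c_jz_{j-1}z_j^d,\qquad u_0=u_{r+1}=0.$$
Multiplying (7) by $z_j$ gives
$$p_j=du_j+u_{j+1},\qquad 0\le j\le r. \tag{8}$$
By descending induction all $u_j$ are real, and hence
$$u_j^2=c_j^2\,p_{j-1}p_j^d,\qquad 1\le j\le r. \tag{9}$$
Set $s=p_0$. The equations with $j<r$ determine the remaining quantities from $s$:
$$u_1=s,\qquad p_j=\Big(\frac{u_j^2}{c_j^2p_{j-1}}\Big)^{1/d},\qquad u_{j+1}=p_j-du_j\quad(1\le j<r). \tag{10}$$
The equations with $j=r$ say that $p_r=du_r$ and
$$u_r>0,\qquad h(s):=u_r^{d-2}p_{r-1}=d^{-d}c_r^{-2}. \tag{11}$$

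The functions in (10) do not depend on $c_r$. By induction, for large $s$ they are convergent Puiseux series in $1/s$, with
$$u_j\sim(-d)^{j-1}s,\qquad p_j\sim\alpha_js^{\beta_j},\quad \alpha_j>0.$$
Here $\beta_0=1$ and $\beta_j=(2-\beta_{j-1})/d\in(0,1)$ for $1\le j<r$. The inequality $\beta_j<1$ makes $p_j$ negligible in $u_{j+1}=p_j-du_j$. If $r$ is odd, then $h$ has a positive leading coefficient and the positive leading exponent $d-2+\beta_{r-1}$. Consequently there is $s_0$ such that, on $[s_0,\infty)$:

- if $r$ is even, then $u_r<0$;
- if $r$ is odd, then $u_r>0$, $h'>0$, and $h(s)\to\infty$ as $s\to\infty$.

*There is no solution with $s\le s_0$.* Suppose that $|z_0|^2\le s_0$. Equations (7) for $j=0,\dots,r-1$ successively bound $z_1,\dots,z_{r-1}$ and $c_rz_r^d$ by constants independent of $c_r$. Then $p_{r-1}$ and $u_r$ are bounded independently of $c_r$. This contradicts (11) when $c_r$ is small.

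*The circles.* For small $c_r$, system (10)–(11) thus has no solution if $r$ is even, and exactly one if $r$ is odd. In the odd case this fixes all moduli $|z_j|$. The phases must satisfy
$$\arg z_{j-1}+d\arg z_j=\arg u_j \pmod{2\pi},\qquad 1\le j\le r,$$
and conversely these conditions yield a solution of (7). The phase of $z_r$ is free and determines the others. The solutions are therefore
$$z_j(\theta)=z_j(0)\exp\big(\mathrm i(-d)^{r-j}\theta\big),\qquad 0\le j\le r. \tag{12}$$
Since $-d\equiv1\pmod m$, replacing $\theta$ by $\theta+2\pi/m$ multiplies $z$ by $e^{2\pi\mathrm i/m}$ and leaves $[z]$ unchanged. Along (12), $f=\sum_j u_j$ is constant, so $z_r^m/f$ is a nonzero constant times $e^{\mathrm im\theta}$. Thus $\theta\bmod 2\pi/m$ parametrizes an embedded circle $\Gamma_r$ satisfying (i) and (ii).

*Nullity.* Let $\dot z$ solve the linearization of (7) at a point of (12). For $j>r$ the linearized equation is $\overline{\dot z_j}=0$, except when $d=2$ and $j=r+1$. In that case it is $\overline{\dot z_{r+1}}=2c_{r+1}z_r\dot z_{r+1}$. The modulus $|z_r|$ on (12) is already fixed when $c_{r+1}$ is chosen, so we also require $2c_{r+1}|z_r|<1$. Then $\dot z_j=0$ for all $j>r$.

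The linearization of (8) shows that all $\dot u_j$ are real. Hence the linearizations of (9)–(11) hold, and $h'(s)\dot s=0$. It follows that $\dot s=0$, and so all $\dot p_j$ and $\dot u_j$ vanish. Thus each $\dot z_j/z_j$, $j\le r$, is purely imaginary, and
$$\dot z_{j-1}/z_{j-1}+d\,\dot z_j/z_j=0,\qquad 1\le j\le r.$$
This says that $\dot z$ is tangent to (12). The Hessian of $\Phi$ therefore has nullity one, which proves (iii). ∎

The next lemma controls the eigenlines created at an isolated singular point. Its proof is in the Appendix.

**Lemma 2.** *Let $F$ be a polynomial on $\mathbb C^k$ with an isolated critical point at $0$, and suppose that $|F(x)|\le C\|x\|\,\|\nabla F(x)\|$ near $0$. Let $G$ be a polynomial vanishing to order at least three at $0$. There is a nonzero homogeneous polynomial $\Delta_0$ with the following property.*

*If $\Delta_0(a)\ne0$, then there exist $\rho,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, $|\eta|\le\varepsilon^2$ and*
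$$F_\varepsilon(x)=F(x)+\varepsilon\big(a^Tx+G(x)\big)+\eta,$$
*every critical point of $\frac m2\log(1+\|x\|^2)-\log|F_\varepsilon(x)|$ with $\|x\|<\rho$ is nondegenerate and has index $k$.*

We can now prove the main result.

**Theorem 2.** *For all $m\ge3$ and $n\ge2$, the minimum of $N(\mathcal A)$ over regular $\mathcal A\in\mathbb{CS}^{[m,n]}$ is $\nu(m,n)$. It is attained on a nonempty open set, which contains tensors with positive real entries. Every minimizer has equality throughout (5).*

*Proof.* Let $f$ be given by Lemma 1. Write $z=(z_0,x)$ and $F(x)=f(1,x)$. Define $w_0=0$ and $w_j=(1-w_{j-1})/d$. Every monomial of $F$ has weight one, so
$$F=\sum_{j=1}^kw_jx_j\,\partial F/\partial x_j .$$
This gives the inequality required in Lemma 2. It also shows that each critical point of $F$ lies on $F=0$ and is therefore a singular point of $f$. So $0$ is the only critical point of $F$.

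Put
$$G(x)=\sum_{r\text{ odd}}t_rx_r^m .$$
By Lemma 1(i)–(ii), in a suitable angular coordinate $\vartheta$ on $\Gamma_r$ we have
$$\operatorname{Re}(G/f)=t_rR_r\cos\vartheta+q_r(\vartheta),$$
where $R_r>0$ and $q_r$ depends only on the $t_j$ with $j<r$. Choose $t_1,t_3,\dots>0$ successively, each so large that this function has exactly two critical points on $\Gamma_r$, both nondegenerate.

This property persists when $G$ is replaced by
$$g(z)=G(x)+z_0^{d}\,a^Tx$$
with $a$ small. Choose such an $a$ with positive entries and $\Delta_0(a)\ne0$, which is possible since $\Delta_0$ is a nonzero polynomial.

For each $\varepsilon>0$, choose $\eta\in(0,\varepsilon^2)$ such that $-\eta$ is not one of the finitely many critical values of $F+\varepsilon g(1,\cdot)$. Set
$$f_\varepsilon=f+\varepsilon g+\eta z_0^m .$$
The eigenline condition is closed and $\mathbb{CP}^k$ is compact. Hence, for small $\varepsilon$, all eigenlines of $f_\varepsilon$ lie in any prescribed neighborhoods of $e_0$ and of the circles $\Gamma_r$. In particular, they lie in the chart $z_0\ne0$. By the choice of $\eta$ there is no singular point in that chart, so $f_\varepsilon$ is nonsingular.

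Near $\Gamma_r$, the function associated with $f_\varepsilon$ is $\varphi-\varepsilon\operatorname{Re}(g/f)+O(\varepsilon^2)$. By (F4), each circle yields exactly two eigenlines. They are nondegenerate, and their contributions to (4) cancel. By Lemma 2, all eigenlines near $e_0$ are nondegenerate and have index $k$.

Thus $f_\varepsilon$ is regular, and (4) shows that exactly $\kappa$ eigenlines lie near $e_0$. There are $\lfloor n/2\rfloor$ odd integers in $\{1,\dots,k\}$, so
$$N(f_\varepsilon)=\kappa+2\lfloor n/2\rfloor=\nu(m,n).$$
The same holds for all nearby tensors. Since $f_\varepsilon$ has nonnegative coefficients, these include tensors with positive entries. The remaining assertions follow from Theorem 1. ∎

In geometric terms, in every degree $m\ge3$ and every dimension there is a smooth projective hypersurface for which $\varphi$ is a perfect Morse function on the complement, over $\mathbb F_p$ for each prime $p\mid m$.

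## 4 | CONSEQUENCES AND EXAMPLES

### 4.1 | The attainable numbers of eigenpairs

**Theorem 3.** *The regular tensors form an open set of full measure in $\mathbb{CS}^{[m,n]}$. The values of $N$ on this set are exactly*
$$\nu(m,n),\ \nu(m,n)+2,\ \dots,\ N_{\max}(m,n),$$
*where $N_{\max}(m,n)$ is the largest value. For $m=3$, they are exactly the odd integers $N$ with*
$$\frac{2^n-(-1)^n}{3}+2\left\lfloor\frac n2\right\rfloor\le N\le\frac{4^n-1}{3}.$$

*Proof.* We use standard facts on dimension, stratification and Sard's theorem for semialgebraic sets [16]. The set $\Omega$ of nonsingular tensors is the complement of a complex hypersurface, so it is connected. Let $D$ be its real dimension. Let $E$ be the set of pairs consisting of a tensor in $\Omega$ and one of its eigenlines. The projection $\pi:E\to\Omega$ is proper, and its fibers are finite by (F3).

A variation $g$ of $f$ changes $\varphi$ by $-\operatorname{Re}(g/f)$ to first order. Since $m\ge3$, the function $g/f$ can have arbitrary holomorphic $1$-jets at any two distinct points of $U$. To see this, work in an affine chart containing both points, and take $g=\ell^2\ell'$ with $\ell,\ell'$ affine and $\ell$ vanishing at just one of them. It follows that $E$ is a manifold of dimension $D$. The image of the differential of $\pi$ at $(f,[z])$ is
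$$\{g:\ \partial_v\operatorname{Re}(g/f)([z])=0\ \text{ for all }v\in\ker\operatorname{Hess}\varphi([z])\}. \tag{13}$$
The nonregular tensors in $\Omega$ are therefore the critical values of $\pi$. They form a semialgebraic set $\mathcal D$ of dimension at most $D-1$, which proves the first assertion.

Stratify $\mathcal D$ and the critical set of $\pi$, and apply Sard's theorem to the strata. After removing from $\mathcal D$ a set of dimension at most $D-2$, we may assume that $\mathcal D$ is a smooth hypersurface near $f$, and that (13) contains $T_f\mathcal D$ at every degenerate eigenline of $f$. Each such eigenline then has a one-dimensional kernel $\mathbb Rv$, and its functional in (13) defines $T_f\mathcal D$. The functionals at two distinct points are linearly independent, so there is only one degenerate eigenline.

We may also assume that $\partial_v^3\varphi\ne0$ there. Indeed, once the eigenline and the $2$-jet of $f$ are fixed, $\partial_v^3\varphi$ is a nonconstant real affine function of the cubic Taylor coefficients of $f$. Its vanishing lowers the dimension by one. The critical set of $\pi$ has dimension at most $D-1$, because the fibers are finite. So we remove another set of dimension at most $D-2$.

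Join two regular tensors by a path in $\Omega$ that avoids the removed sets and crosses $\mathcal D$ transversally at finitely many points. At a crossing, (13) gives $\partial_\tau\partial_v\varphi\ne0$, where $\tau$ is the path parameter. This is a fold bifurcation: two eigenlines appear or disappear, while the others persist. Hence $N$ changes in steps of two, and Theorem 2 gives the progression.

Finally, let $m=3$ and $f=\frac13\sum_jz_j^3$. System (3) becomes $\bar z_j=z_j^2$, with $4^n$ solutions. They are nondegenerate, since the Hessian of $\Phi$ has eigenvalues $1\pm2|z_j|$ and $|z_j|\in\{0,1\}$. This tensor is regular and attains the bound $(4^n-1)/3$ of (F3). ∎

**TABLE 1** The least number $\nu(m,n)$ of eigenlines of a regular tensor

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| $m=3$ | 3 | 5 | 9 | 15 |
| $m=4$ | 4 | 9 | 24 | 65 |
| $m=5$ | 5 | 15 | 55 | 209 |

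**Example 1.** By Theorem 3, a regular $2\times2\times2$ tensor has either nine or fifteen *US*-eigenpairs with positive eigenvalue. The fifteen pairs computed in [4, Example 5] correspond to the larger value. A regular $3\times3\times3$ tensor can have any odd number of eigenlines from 5 to 21, and no other number.

**Example 2.** For $m=n=3$, take $f=z_0z_1^2+cz_1z_2^2$ with $0<c<1/\sqrt2$. For $r=1$, equations (10)–(11) give the circle with $|z_0|^2=1/4$ and $|z_1|^2=1/2$, on which $2c|z_1|<1$. For $r=2$ they require $\sqrt s-2s>0$ and $\sqrt s=1/(4c^2)$, which are incompatible. In the perturbation of Theorem 2, the circle yields two eigenlines and the singular point yields three. The resulting five eigenlines are fewer than the seven ordinary complex eigenvectors of a generic tensor of this size.

### 4.2 | The number of distinct *US*-eigenvalues

**Theorem 4.** *(i) On an open dense subset of the regular tensors, the number of distinct positive US-eigenvalues is $N(\mathcal A)$. Its minimum on this subset is $\nu(m,n)$.*

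*(ii) The minimum number of distinct positive US-eigenvalues over all nonsingular tensors is $n$.*

*Proof.* (i) Near a regular tensor, the critical values $-\log\mu$ of $\varphi$ are smooth functions of the tensor, with differentials $g\mapsto-\operatorname{Re}(g/f)([z])$. These differentials are different for different eigenlines. The critical values are therefore distinct on an open dense set, and this set meets the open set of Theorem 2.

(ii) By (F3), $\varphi$ has finitely many critical points. Let $l$ be the number of critical values. The Lusternik–Schnirelmann theorem [17], for a proper function bounded below with finitely many critical points, shows that $U$ is covered by $l$ open sets contractible in $U$. The covering $M\to U$ is trivial over each of them. A partition of unity therefore gives a $\mathbb Z_m$-equivariant map from $M$ to the join of $l$ copies of $\mathbb Z_m$, a free complex of dimension $l-1$.

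By Dold's theorem [18], a $(k-1)$-connected $\mathbb Z_m$-space admits no equivariant map to a free complex of dimension less than $k$. Hence $l\ge n$. For $f=\sum_jz_j^m$, the nonzero coordinates of an eigenvector have equal modulus. The positive eigenvalues are then exactly $j^{1-m/2}$ for $1\le j\le n$, so the bound is attained. ∎

## 5 | CONCLUSIONS

We have determined the least number of *US*-eigenpairs of a regular complex symmetric tensor for every order $m\ge3$ and dimension $n\ge2$. It coincides with the bound forced by the topology of the complement of a smooth hypersurface. For regular tensors of order three, all attainable numbers are now known.

For the restarted Newton method of [4] on a regular tensor, relations (4) and (5) give a test that costs one singular value decomposition per eigenline. A list of eigenlines that violates them is incomplete, and by Theorem 2 none of the bounds in (5) can be raised. Passing the test does not prove completeness. We have not determined $N_{\max}(m,n)$ for $m\ge4$, and our construction gives no estimate of the size of the open set of minimizers.

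## APPENDIX

*Proof of Lemma 2.* Since $0$ is an isolated zero of $\nabla F$, there are a bounded neighborhood $W$ of $0$ and a ball $B$ centered at $0$ such that $\nabla F:W\to B$ is a finite branched covering [19, Chapter 5]. Its critical values lie in the zero set of a holomorphic function $\Delta\not\equiv0$. Let $\Delta_0$ be the lowest nonzero homogeneous part of $\Delta$, and let $q$ be its degree.

Fix $a$ with $\Delta_0(a)\ne0$. Uniformly for bounded $y$, we have
$$\Delta(\varepsilon y)=\varepsilon^q\big(\Delta_0(y)+O(\varepsilon)\big).$$
Hence there is $\delta>0$ such that, for small $\varepsilon$, the ball of radius $2\delta\varepsilon$ about $-\varepsilon a$ contains no critical value. All inverse branches of $\nabla F$ are holomorphic on this ball and take values in the bounded set $W$. Cauchy's estimate gives
$$\|\nabla^2F(x)^{-1}\|\le C_1/\varepsilon\quad\text{whenever } x\in W\text{ and }\|\nabla F(x)+\varepsilon a\|\le\delta\varepsilon. \tag{A1}$$

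In what follows, $\varepsilon\le\rho\le1$, the ball $\|x\|<\rho$ lies in $W$, and the constants do not depend on $\rho$, $\varepsilon$ or $\eta$. A critical point $x$ in this ball satisfies $F_\varepsilon(x)\ne0$ and
$$\frac{\nabla F_\varepsilon(x)}{F_\varepsilon(x)}=\frac{m\bar x}{1+\|x\|^2}. \tag{A2}$$
The hypotheses on $F$, $G$ and $\eta$, followed by (A2), give
$$|F_\varepsilon(x)|\le C\rho\big(\|\nabla F(x)\|+\varepsilon\big),\qquad
\|\nabla F(x)+\varepsilon a\|\le C\rho\big(\|\nabla F(x)\|+\varepsilon\big).$$
For small $\rho$, the second inequality implies $\|\nabla F(x)\|=O(\varepsilon)$. Therefore
$$|F_\varepsilon(x)|\le C_2\rho\varepsilon,\qquad \|\nabla F(x)+\varepsilon a\|\le C_2\rho\varepsilon. \tag{A3}$$
Choose $\rho$ with $C_2\rho\le\delta$, so that (A1) applies. Since $\|\nabla^2G(x)\|\le C\rho$, a further decrease of $\rho$ gives
$$\sigma_{\min}\big(\nabla^2F_\varepsilon(x)\big)\ge\frac{\varepsilon}{2C_1}.$$

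The holomorphic Hessian of $\log F_\varepsilon$ is the complex symmetric matrix
$$L=\frac{\nabla^2F_\varepsilon}{F_\varepsilon}-\frac{\nabla F_\varepsilon\,\nabla F_\varepsilon^T}{F_\varepsilon^2}.$$
By (A2) and (A3), at $x$ it satisfies
$$\sigma_{\min}(L)\ge\frac1{2C_1C_2\rho}-m^2\rho^2 .$$
The real Hessian of $-\log|F_\varepsilon|$ is the form $v\mapsto-\operatorname{Re}(v^TLv)$. Its eigenvalues are the $k$ singular values of $L$ and their negatives. The Hessian of $\frac m2\log(1+\|x\|^2)$ is bounded on $\|x\|\le1$. For sufficiently small $\rho$, the sum of the two Hessians therefore has exactly $k$ positive and $k$ negative eigenvalues. ∎
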